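\documentclass[a4paper,11pt]{article}

\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\kdiag}{\kappa_{\mathrm{diag}}}
\newcommand{\ksimp}{\kappa_{\mathrm{simp}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Nearly Optimal Arc-Weight Heterogeneity for\\ Master Stability Analysis of Balanced Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The perturbations of a synchronized network separate into independent modes when its Laplacian is diagonalizable. Arokiadoss and Arunkumar asked how many distinct positive arc weights are needed to achieve this. For acyclic networks they bounded that number by the length $h$ of a longest directed path, with equality on outward trees, and they left networks with cycles open. This paper treats connected balanced networks, in which each vertex has as many incoming as outgoing arcs. For these the dependence on $h$ almost disappears. If there are $n$ vertices and the maximum indegree is $\Delta\ge2$, then $O(\Delta\log^*h)$ weight values suffice, where $\log^*$ is the iterated logarithm, and so do $\Delta+O(\log n)$ values. Both constructions make all eigenvalues distinct, and the values can be taken arbitrarily close to one another. For every $n>\Delta^2$ we exhibit a balanced network that needs exactly $\Delta$ values. The worst case is therefore $(1+o(1))\Delta$ when $\Delta<\sqrt n$ and $\Delta/\log n\to\infty$. Balance cannot be replaced by strong connectivity, even for $\Delta=2$. Whether the factor $\log^*h$ can be removed remains open.
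\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}[nosep]
\item Connected balanced digraphs need only $O(\Delta\log^*h)$ weight values.
\item They also need at most $\Delta+O(\log n)$ values.
\item Some need exactly $\Delta$ values, for every order $n>\Delta^2$.
\item The upper bounds give simple spectrum with nearly uniform weights.
\item The proofs control the factors of a multivariate Laplacian polynomial.
\end{itemize}

\section{Introduction}

The master stability function (MSF) reduces the linear stability of a synchronous state to a condition on the Laplacian eigenvalues of the network \cite{PC}. The method applies to defective Laplacians \cite{NM}, but only a diagonalizable Laplacian decouples the modes completely. Arokiadoss and Arunkumar \cite{AA} measured the cost of this decoupling by $\kdiag(G)$, the least number of distinct positive arc weights that make the indegree Laplacian of $G$ diagonalizable. They proved that $\kdiag(G)\le h(G)$ for acyclic $G$, where $h(G)$ is the length of a longest directed path, and that equality holds for outward trees. They asked for bounds in the presence of directed cycles. For a strongly connected digraph, their general existence argument spends about one value per vertex.

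Other work on this subject does not economize on weight values. Poignard, Pereira, and Pade \cite{PPP} showed that simple spectrum is generic for connected graphs and for digraphs with a rooted spanning tree, when all weights vary independently. Pineda Montoya \emph{et al.}\ \cite{PM} recently strengthened the undirected result by means of a polynomial certificate. Seifert and P\"uschel \cite{SP} removed Jordan blocks by changing the arc set. We know of no published sublinear bound on $\kdiag$ even for connected digraphs whose indegrees and outdegrees all equal two.

Those digraphs are \emph{balanced}: at each vertex the indegree equals the outdegree. Balanced networks are a standard class in consensus theory \cite{OSM}, and they include all regular digraphs and all Cayley digraphs. We consider the following question.
\begin{quote}
In a connected balanced network, is the necessary weight heterogeneity governed by the lengths of the paths or by the degrees of the vertices?
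\end{quote}
In the worst case it is governed almost entirely by the degrees. Let $G$ be weakly connected and balanced, with $n$ vertices and maximum indegree $\Delta\ge2$. Theorems~\ref{thm:star} and~\ref{thm:add} give
\[
\kdiag(G)\le 12\Delta\bigl(\log^*h(G)+4\bigr)
\qquad\text{and}\qquad
\kdiag(G)\le \Delta+3\log_2n+O(\log^*n),
\]
and the weightings have $n$ distinct eigenvalues. Theorem~\ref{thm:flower} gives such a digraph with $\kdiag(G)=\Delta$ for every $n>\Delta^2$. Thus the first bound cannot be improved by more than a factor $O(\log^*h)$, and the leading coefficient in the second is exact.

With so few values there is no fresh parameter with which to split each repeated eigenvalue. Instead we regard the values as indeterminates and study the factors of $\det(I+L)$. Two facts constrain these factors. A factor that involves a variable must do so in its linear term. Also, because the digraph is a union of cycles, a factor that omits the variables on one part of the digraph must omit those on suitable neighbouring cycles. The first fact lets us examine a factor on small isolated pieces, and the second carries the information from piece to piece. Pieces that use the same variables are told apart by their polynomials. Each batch of $O(\Delta)$ new variables increases exponentially the number of pieces that can be told apart.

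Several ingredients are borrowed. Deleting an induced path together with its neighbourhood is Gy\'arf\'as's device \cite{Gy}, and switching off periodically spaced layers follows Baker \cite{Ba}. Naming objects by sets of shorter names is the source of the iterated logarithm in Linial's colouring algorithm \cite{Li}. Unused arcs are restored with one common weight, as in \cite{AA}.

\section{Balanced networks and weighted Laplacians}
\label{sec:setup}

Digraphs are finite and have no loops or parallel arcs. Directed cycles of length two are allowed. For a digraph $G=(V,E)$ on $n\ge2$ vertices with arc weights $w$, the indegree Laplacian acts by
\[
\bigl(L(w)\psi\bigr)_v=\sum_{u\to v}w_{uv}(\psi_v-\psi_u).
\]
Balance refers to the numbers of arcs and places no condition on the weights. A weakly connected balanced digraph is strongly connected, so zero is a simple eigenvalue for all positive weights \cite{CV}.

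\begin{definition}
The number $\kdiag(G)$ is the least number of distinct values in a positive weighting for which $L(w)$ is diagonalizable over $\mathbb C$ \cite{AA}. The number $\ksimp(G)$ is defined in the same way, with the requirement that $L(w)$ have $n$ distinct eigenvalues.
\end{definition}

Clearly $\kdiag(G)\le\ksimp(G)$. We write $\log^*_d r$ for the least number of applications of $\log_2$ that bring $r$ to a value at most $d$. The usual iterated logarithm is $\log^*r=\log^*_1r$, and $\log_d^*r\le\log^*r$ for $d\ge1$.

Two known facts will be used. If $L_H$ is the Laplacian of a balanced digraph $H$ with unit weights, then expanding the squares gives
\begin{equation}
\re\bigl(\psi^*L_H\psi\bigr)=\frac12\sum_{u\to v\text{ in }H}|\psi_u-\psi_v|^2 .
\label{eq:energy}
\end{equation}
The second fact goes back to Dmitriev and Dynkin \cite{DD}; see \cite{Go} for the sharp constant. We include a proof of the weak form that we need.

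\begin{lemma}[Sector bound]
\label{lem:sector}
There is a constant $c_n$ such that every eigenvalue $\lambda$ of an $n\times n$ Laplacian with nonnegative weights satisfies $|\lambda|\le c_n\re\lambda$.
\end{lemma}

\begin{proof}
Scale an eigenvector so that its coordinates lie in the unit disc and one of them equals $1$. For $t\ge0$ the matrix $e^{-tL}$ is stochastic, so $e^{-t\lambda}$ lies in the convex hull of these coordinates. Hence $\re\lambda\ge0$. Some direction in the plane makes an angle of at least $\pi/n$ with every nonzero coordinate. If $\im\lambda\ne0$, then $e^{-t\lambda}$ points in that direction for some $t\le2\pi/|\im\lambda|$. Therefore $\exp(-2\pi\re\lambda/|\im\lambda|)\le\cos(\pi/n)<1$, which proves the claim.
\end{proof}

\section{A cycle-colouring baseline for balanced digraphs}
\label{sec:cycles}

In Sections~\ref{sec:cycles}--\ref{sec:add}, $G$ is weakly connected and balanced, its indegrees are at most $\Delta$, and $\Delta\ge2$.

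Two distinct directed cycles are \emph{adjacent} if they share a vertex. This makes every family of cycles into an undirected graph. Connectedness, components, distances, and induced paths of a family refer to that graph. A \emph{packing} is a family of pairwise vertex-disjoint cycles.

\begin{lemma}[Spanning cycle family]
\label{lem:family}
There is a family $\cC$ of arc-disjoint directed cycles of $G$ with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item $\cC$ is connected, covers $V$, and is a union of $\Delta$ packings.
\item No member of $\cC$ has all its vertices on one other member.
\item If $\cC\setminus\{C\}$ is connected or empty, then some vertex of $C$ lies on no other member.
\item Every induced path in $\cC$ has at most $h(G)$ members.
\end{enumerate}
\end{lemma}

\begin{proof}
Add loops until all indegrees and outdegrees equal $\Delta$. By K\H{o}nig's theorem \cite{Ko}, the $\Delta$-regular bipartite multigraph that joins tails to heads splits into $\Delta$ perfect matchings. Each matching is a permutation of $V$, and its nontrivial cycles form a packing. The cycles so obtained satisfy (i). Let $\cC$ be an inclusion-minimal subfamily that is connected and covers $V$. A member violating (ii) or (iii) could be removed, so both properties hold.

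Let $C_1,\ldots,C_r$ be an induced path with $r\ge2$. By (ii) there are vertices $u$ on $C_1$ but not on $C_2$, and $v$ on $C_r$ but not on $C_{r-1}$. The union of these cycles contains a directed path from $u$ to $v$. Its first arc is in $C_1$, its last arc is in $C_r$, and consecutive arcs lie in equal or adjacent cycles. It therefore has at least $r$ arcs.
\end{proof}

Fix such a family $\cC$. A \emph{colouring} of $X\subseteq\cC$ partitions $X$ into packings, one for each colour. There are two kinds of colours.
\begin{itemize}[nosep]
\item A \emph{plain} colour has one variable, which is the weight of every arc in its cycles.
\item A \emph{marked} colour has two variables. One is the weight of a single distinguished arc in each of its cycles, and the other is the weight of the remaining arcs.
\end{itemize}
The distinguished arc of each cycle is fixed once and for all. Different colours have different variables, and arcs outside the cycles of $X$ have weight zero. If $a$ is the vector of variables and $L_X(a)$ is the resulting Laplacian, put
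\begin{equation}
P_X(a)=\det\bigl(I+L_X(a)\bigr)\in\R[a].
\end{equation}
Then $P_X(0)=1$. The linear part of $P_X$ is the trace of $L_X(a)$, so $P_X$ involves every variable used on $X$. The colouring is called \emph{irreducible} if $P_X$ is irreducible over $\R$.

\begin{proposition}[Squarefree criterion]
\label{prop:sqfree}
If $\cC$ has a colouring with $k$ variables for which $P_\cC$ is squarefree, then $\ksimp(G)\le k+1$.
\end{proposition}

\begin{proof}
Write $\det(xI+L_\cC(a))=x\,\chi(x,a)$. The polynomial $\chi$ is homogeneous and monic in $x$, and $\chi(1,a)=P_\cC(a)$. It is not divisible by $x$, because zero is a simple eigenvalue for positive $a$. A repeated nonconstant factor of $\chi$ would therefore give one of $P_\cC$ on setting $x=1$. Hence $x\chi$ is squarefree, and by Gauss's lemma its discriminant in $x$ is a nonzero polynomial in $a$.

Give all remaining arcs of $G$ one further variable $\varepsilon$. The discriminant is still a nonzero polynomial, as one sees at $\varepsilon=0$. It is thus nonzero at some point with positive coordinates.
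\end{proof}

\section{Factors of the Laplacian polynomial}
\label{sec:factors}

All factors are real and are normalized to have constant term $1$. A factor \emph{omits} a colour if it involves none of that colour's variables. For a set $J$ of colours, let $f|_J$ be obtained from $f$ by setting the variables of all other colours to zero. Let $X_J$ consist of the members of $X$ whose colours are in $J$. Different components of $X_J$ occupy disjoint sets of vertices, so
\begin{equation}
P_X|_J=P_{X_J}=\prod_{K\text{ a component of }X_J}P_K .
\label{eq:restrict}
\end{equation}
For an arbitrary polynomial, such a restriction can hide the dependence on a retained variable. This does not happen for factors of $P_X$.

\begin{lemma}[Linear terms detect variables]
\label{lem:support}
Let $f$ be a factor of $P_X$. Every variable involved in $f$ has a positive coefficient in the linear part of $f$. Consequently, $f$ omits a colour $c\in J$ if and only if $f|_J$ omits $c$.
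\end{lemma}

\begin{proof}
Fix $a\ge0$. As a polynomial in $t$, $f(ta)$ divides $\det(I+tL_X(a))$. Hence $f(ta)=\prod_{\lambda\in\Lambda}(1+t\lambda)$ for some multiset $\Lambda$ of eigenvalues of $L_X(a)$. The linear part $f^{(1)}$ is real, so $f^{(1)}(a)=\sum_{\lambda\in\Lambda}\re\lambda\ge0$. Its coefficients are therefore nonnegative. Lemma~\ref{lem:sector} also gives
\[
|f(a)|\le\exp\Bigl(\sum_{\lambda\in\Lambda}|\lambda|\Bigr)\le\exp\bigl(c_nf^{(1)}(a)\bigr).
\]
Suppose that a variable $y$ has coefficient zero in $f^{(1)}$. For any fixed nonnegative values of the other variables, $f$ is then bounded on $y\ge0$, and hence constant in $y$. Thus $f$ does not involve $y$. The last assertion follows because restriction preserves the linear coefficients of the retained variables.
\end{proof}

\begin{definition}[Anchored packing]
Let $A,B\subseteq\cC$ be disjoint, with $B$ a packing. We say that $B$ is \emph{anchored on} $A$ if its members can be ordered $D_1,\ldots,D_r$ so that each $D_i$ meets a component of $A$ that covers some vertex lying on none of $D_i,\ldots,D_r$.
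\end{definition}

Anchoring persists if $B$ is shrunk or if $A$ is enlarged outside $B$. By Lemma~\ref{lem:family}(ii), a single cycle is anchored on any cycle adjacent to it.

\begin{lemma}[Propagation]
\label{lem:prop}
Let $f$ be a factor of $P_X$, and let $A$ be the set of members of $X$ whose colours $f$ omits. If the members of $X$ of colour $c$ form a packing anchored on $A$, then $f$ omits $c$.
\end{lemma}

\begin{proof}
Suppose that $f$ does not omit $c$, and let $B$ be the packing of colour $c$. Let $L_A$ and $L_B$ be the unit-weight Laplacians of the unions of the cycles in $A$ and in $B$. Set the variables of $c$ equal to $b$, those of the omitted colours equal to $t$, and all others equal to zero. Then $f$ becomes a polynomial in $b$ alone, which is nonconstant by Lemma~\ref{lem:support}. Let $b_0\ne0$ be one of its complex roots, and put $N=I+b_0L_B$. Since $f$ divides $P_X$,
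\[
\det(N+tL_A)=0\qquad\text{for every }t .
\]

Choose unit vectors $\psi_t\in\ker(N+tL_A)$ that converge to a vector $\psi$ along some sequence $t\downarrow0$. Then $N\psi=0$. The matrix $I-L_B$ is a permutation matrix, so $N$ is normal and $\psi^*N=0$. It follows that $\psi^*L_A\psi_t=0$, and in the limit $\psi^*L_A\psi=0$. By \eqref{eq:energy}, $\psi$ is constant on the vertices covered by each component of $A$.

The equation $N\psi=0$ says that $\psi$ vanishes off the cycles of $B$, and that $(1+b_0)\psi_v=b_0\psi_u$ on each of their arcs $u\to v$. So if $\psi$ vanishes at one vertex of such a cycle, it vanishes on the whole cycle. Take the anchoring order and suppose that $\psi$ vanishes on $D_1,\ldots,D_{i-1}$. The component of $A$ associated with $D_i$ covers a vertex at which $\psi$ is zero. Hence $\psi$ vanishes on that component, and therefore on $D_i$. By induction $\psi=0$, a contradiction.
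\end{proof}

\begin{lemma}[Splitting a packing]
\label{lem:split}
Suppose that each member $D$ of a packing $B\subseteq\cC$ is assigned an adjacent cycle in $\cC$, called its parent. Then $B$ can be split into two parts so that every subfamily of either part is anchored on the set of its parents.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:family}(ii), choose a vertex $v(D)$ on the parent of $D$ but not on $D$. Draw an arrow from $D$ to $D'\in B$ if $v(D)$ lies on $D'$. There are no loops, and at most one arrow leaves each member, so the directed cycles of arrows are disjoint. Put one member from each of them in the second part, and everything else in the first. Neither part contains a directed cycle of arrows. Each part can thus be ordered so that its internal arrows point to earlier members. This order anchors every subfamily of the part.
\end{proof}

\begin{lemma}[Extension]
\label{lem:extend}
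A single cycle with a marked colour is irreducibly coloured. If $X$ is irreducibly coloured and a packing $B$ anchored on $X$ is added in a new colour, then $X\cup B$ is irreducibly coloured.
\end{lemma}

\begin{proof}
A marked cycle of length $g$ has polynomial
\[
(1+y)^{g-1}+z\bigl((1+y)^{g-1}-y^{g-1}\bigr).
\]
This has degree one in $z$, with coprime coefficients, so it is irreducible. Next let $P_{X\cup B}=ff'$. On the colours of $X$, one of the two factors restricts to $1$, say $f$. By Lemma~\ref{lem:support}, $f$ omits these colours. By Lemma~\ref{lem:prop} it omits the new colour as well, so $f=1$.
\end{proof}

\section{A layer-based irreducible construction}
\label{sec:star}

Fix $d\ge2$. In this section a \emph{rooted family} is a connected $X\subseteq\cC$ that is a union of $d$ packings, together with a root $R\in X$. Its \emph{depth} is the largest distance from $R$ within $X$. A \emph{rooted path} is an induced path rooted at one end.

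Reserve a marked colour $\ast$. A \emph{palette} $\Sigma$ is a set of other colours. A \emph{$\Sigma$-colouring} of a rooted family gives the root the colour $\ast$ and gives all other members colours from $\Sigma$.

\begin{definition}[Universal palette]
Let $m\ge5$. A palette $\Sigma$ is \emph{$m$-universal} if there are an integer $\ell$ with $2\le\ell\le m-2$ and pairwise disjoint sets of polynomials $\cP_1,\ldots,\cP_{m^2}$ such that:
\begin{enumerate}[label=(U\arabic*),nosep,leftmargin=*]
\item every rooted family of depth less than $\ell$ has an irreducible $\Sigma$-colouring;
\item for each $i\le m^2$, every rooted path with $\ell$ members has an irreducible $\Sigma$-colouring whose polynomial lies in $\cP_i$.
\end{enumerate}
The index $i$ in (U2) is called the \emph{code} of the coloured path.
\end{definition}

Fix an $m$-universal palette $\Sigma$ and a rooted family $X$ of depth less than $m^2$. We shall colour $X$ irreducibly with only $8d+8$ additional variables.

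\subsection{Cells and separators}

Delete the members of $X$ in rounds $j=0,1,\ldots$, and call a cycle \emph{live} until it is deleted. Put $F_0=\{R\}$. In round $j$, repeat the following step while $F_j$ has a live member $D$. Let $Q$ be the component of $D$ among the live cycles, rooted at $D$.
\begin{itemize}
\item If $Q$ has depth less than $\ell$, delete $Q$ and call it a \emph{terminal cell}.
\item Otherwise take a shortest path in $Q$ from $D$ to a member at distance $\ell$, and let $Y$ consist of its first $\ell$ members. Let $Y'$ and $Y''$ be the sets of members at distance one and two from $Y$ within $Q$. Delete $Y\cup Y'\cup Y''$. Call $Y\cup Y'$ a \emph{coded cell}, with \emph{core} $Y$ and \emph{rim} $Y'$, and add $Y''$ to the \emph{separator} $S_j$.
\end{itemize}
In both cases $D$ is the \emph{port} of the cell. When the round ends, let $F_{j+1}$ be the set of live cycles adjacent to a deleted cycle. Every core is a rooted path, and every rim is nonempty.

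\begin{lemma}[Layer structure]
\label{lem:layers}
The procedure has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item No two cycles in different cells are adjacent.
\item Adjacent cycles are deleted in equal or consecutive rounds, and all of $X$ is deleted within $m^2$ rounds.
\item Every cell with a neighbour in $S_j$ belongs to round $j$ or $j+1$.
\item Every member of $S_j$ is adjacent to a rim cycle of round $j$. Every port of round $j+1$ is adjacent to a member of $S_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
When a cell is deleted, its live neighbours enter the separator in the same step. This proves (i) and shows that a cell has no neighbour in a later round. If a neighbour of a cycle of round $j$ survives that round, it belongs to $F_{j+1}$ and is deleted in round $j+1$. In particular, a cycle at distance $i$ from $R$ is deleted by round $i$. This proves (ii) and (iii).

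The first part of (iv) holds by construction. A port of round $j+1$ has a neighbour from an earlier round. That neighbour belongs to round $j$ by (ii), and it cannot lie in a cell.
\end{proof}

\subsection{The colouring}

Assign distinct codes from $\{1,\ldots,m^2\}$ to the rounds, in any way. Colour each terminal cell by (U1). Colour each core by (U2), using the code of its round. At this point every port has colour $\ast$.

Next choose parents, using Lemma~\ref{lem:layers}(iv). A rim cycle has its parent in its own core. A member of $S_j$ has its parent in a rim of round $j$. A port of round $j+1$ has its parent in $S_j$. Introduce the following new colours, separately for the even rounds and for the odd rounds.
\begin{itemize}
\item The rim cycles form $d$ packings. Split each by Lemma~\ref{lem:split} and give the parts $2d$ plain \emph{rim colours}.
\item Treat the separator cycles in the same way, with $2d$ plain \emph{separator colours}.
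\item The ports other than $R$ form one packing, by Lemma~\ref{lem:layers}(i). Split it, and replace $\ast$ on the two parts by two marked \emph{port colours}.
\end{itemize}
Let $\Sigma'$ be the enlarged palette. It has $2(2d+2d+4)=8d+8$ more variables than $\Sigma$, and $X$ now has a $\Sigma'$-colouring. The terms rim, separator, and port colour refer only to the colours just added.

Within one cell, the change at the port merely renames a colour. Hence every terminal cell is irreducibly coloured. So is every coded cell, by adding its rim colours one at a time in Lemma~\ref{lem:extend}.

The polynomial of a cell involves a rim colour exactly when the cell is coded. In that case it also determines the code. Indeed, setting the rim variables to zero and renaming the port colour as $\ast$ gives the polynomial of the core, which lies in just one $\cP_i$. Therefore
\begin{equation}
\text{a coded cell and a cell of another round never have the same polynomial.}
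\label{eq:distinct}
\end{equation}

\begin{proposition}
\label{prop:irr}
This $\Sigma'$-colouring of $X$ is irreducible.
\end{proposition}

\begin{proof}
Let $J$ consist of all colours except the separator colours. By \eqref{eq:restrict}, $P_X|_J$ is the product of the irreducible polynomials of the cells. Say that a factor $f$ of $P_X$ \emph{contains} a cell $K$ if $P_K$ divides $f|_J$. Only the cell of $R$ uses the colour $\ast$, so its polynomial occurs once in the product. Given a factorization $P_X=ff'$, we may therefore assume that $f$ does not contain this cell. We must show that $f=1$.

We first prove by induction on $j$ that $f$ contains no coded cell of round $j$. The only cell of round $0$ is that of $R$. Suppose that the claim holds for $j$. Let $J_j$ be $J$ together with the separator colours of the parity of $j$. Let $Z$ be the union of $S_j$ and all cells of rounds $j$ and $j+1$. The family $Z'=X_{J_j}\setminus Z$ consists of the other cells and of the separators $S_i$ with $i\ne j$ and $i\equiv j\pmod 2$. By Lemma~\ref{lem:layers}(i)--(iii), no member of $Z$ is adjacent to a member of $Z'$. Hence $P_X|_{J_j}=P_ZP_{Z'}$, and unique factorization gives
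\[
f|_{J_j}=f_1f_2,\qquad f_1\mid P_Z,\qquad f_2\mid P_{Z'} .
\]

By the induction hypothesis, $f_1|_J$ is a product of polynomials of terminal cells and of cells of round $j+1$. None of these uses a rim colour of the parity of $j$. So $f_1$ omits those colours, by Lemma~\ref{lem:support}.

Now apply Lemma~\ref{lem:prop} within $Z$. Each separator colour class in $Z$ is anchored on the rims of round $j$, so $f_1$ omits the separator colours. The port colours of the parity of $j+1$ occur in $Z$ only on ports of round $j+1$. Their classes are anchored on $S_j$, so $f_1$ omits these colours too.

Let $K$ be a coded cell of round $j+1$. Its polynomial involves one of these port colours, so it does not divide $f_1|_J$. By \eqref{eq:distinct} it does not divide $f_2|_J$. Since $P_K$ is irreducible, $f$ does not contain $K$. This completes the induction.

Thus $f|_J$ is a product of polynomials of terminal cells from positive rounds, and $f$ omits all rim colours. By Lemma~\ref{lem:prop}, now applied within $X$, it omits all separator colours and then all port colours. Every cell of a positive round uses a port colour, so $f|_J=1$. By Lemma~\ref{lem:support}, $f$ omits every colour in $J$ as well, and $f=1$.
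\end{proof}

\subsection{Iterating the construction}

\begin{lemma}[Amplification]
\label{lem:amplify}
The palette $\Sigma'$ is $2^m$-universal.
\end{lemma}

\begin{proof}
Put $\ell'=m(\ell+2)$. Since $m\ge5$, we have $\ell'\le m^2\le2^m-2$. Proposition~\ref{prop:irr} gives (U1) for $\ell'$.

Apply the procedure to a rooted path with $\ell'$ members. Each round deletes one core, one rim cycle, and one separator cycle. There are therefore exactly $m$ rounds, each with a single coded cell. Any $m$-element subset $W\subseteq\{1,\ldots,m^2\}$ may be used as the set of their codes, and the resulting colouring is irreducible.

Let $\cP'_W$ be the set of all polynomials obtained in this way from $W$, over all such paths. From one of these polynomials we can recover $W$: set the separator variables to zero, factor into irreducibles, and read the code of each factor. The sets $\cP'_W$ are thus pairwise disjoint. Their number is $\binom{m^2}{m}\ge m^m\ge(2^m)^2$, which gives (U2).
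\end{proof}

\begin{proposition}
\label{prop:palette}
For $d\ge2$ and $r\ge1$ there is a palette $\Sigma$ such that every rooted family of depth less than $r$ has an irreducible $\Sigma$-colouring, and $\Sigma\cup\{\ast\}$ has fewer than $12d(\log^*_dr+4)$ variables.
\end{proposition}

\begin{proof}
Let $m_0=\max\{5,\lceil\sqrt{2d}\,\rceil\}$, so that $2d\le m_0^2\le13d$. A palette of $m_0^2$ plain colours is $m_0$-universal with $\ell=2$. For (U1), split the neighbours of the root into at most $2d$ packings anchored on the root and apply Lemma~\ref{lem:extend}. For (U2), give the second member of the path the $i$th colour, and let $\cP_i$ consist of the polynomials that involve exactly this colour and $\ast$.

Put $m_{i+1}=2^{m_i}$ and $t=\log^*_dr$. Since $m_1\ge m_0^2\ge d$, we have $m_{t+1}\ge r$. Apply Lemma~\ref{lem:amplify} $t+1$ times, and then Proposition~\ref{prop:irr} once. Each application adds $8d+8\le12d$ variables. Including $\ast$, the total is at most $13d+12d(t+2)+2<12d(t+4)$.
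\end{proof}

\begin{theorem}[Iterated-logarithm bound]
\label{thm:star}
Let $\Delta\ge2$, and let $G$ be a weakly connected balanced digraph on at least two vertices with indegrees at most $\Delta$. Then
\begin{equation}
\boxed{\kdiag(G)\le\ksimp(G)\le12\Delta\bigl(\log^*_\Delta h(G)+4\bigr).}
\end{equation}
\end{theorem}

\begin{proof}
Root $\cC$ anywhere. Shortest paths are induced, so the depth is less than $h(G)$ by Lemma~\ref{lem:family}(iv). Apply Proposition~\ref{prop:palette} with $d=\Delta$, and then Proposition~\ref{prop:sqfree}.
\end{proof}

\section{An additive bound in the maximum indegree}
\label{sec:add}

To bring the coefficient of $\Delta$ down to one, we use a single separator and do not split its packings. They will be anchored by vertices that lie on only one cycle. We also aim only for a squarefree polynomial, which is all that Proposition~\ref{prop:sqfree} requires.

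\begin{theorem}[Additive bound]
\label{thm:add}
Let $\Delta\ge2$, and let $G$ be a weakly connected balanced digraph on $n\ge2$ vertices with indegrees at most $\Delta$. Then
\begin{equation}
\boxed{\kdiag(G)\le\ksimp(G)\le\Delta+3\log_2n+O(\log^*n),}
\end{equation}
with an absolute implied constant.
\end{theorem}

\begin{proof}
Put $s=\lceil\log_2n\rceil$. A connected family can be listed so that each member after the first is adjacent to an earlier one. If all members receive different colours and the first colour is marked, the colouring is irreducible by Lemma~\ref{lem:extend}. This settles the case $|\cC|<s$, so assume $|\cC|\ge s$.

\emph{Decomposition.} We again delete cycles in steps. At the first step let $D$ be any member of $\cC$. At later steps let $D$ be a live cycle adjacent to a deleted one. Let $Q$ be the live component of $D$. If $|Q|<s$, delete $Q$ and call it a \emph{small cell} with port $D$. Otherwise choose a connected \emph{large cell} $Y\subseteq Q$ containing $D$, as described below. Delete $Y$ and its live neighbours, and put these neighbours in the separator $S$.

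The deleted cycles always form a connected family, and every live component is adjacent to that family after the first step. Hence $\cC\setminus Q$ is connected or empty. Let $C$ be a member of $Q$ farthest from $\cC\setminus Q$, or farthest from $D$ at the first step. Removing $C$ does not disconnect $\cC$. By Lemma~\ref{lem:family}(iii), some vertex of $C$ lies on no other member of $\cC$.

Take a shortest path from $D$ to $C$ in $Q$. If it has at most $s$ members, enlarge it to a connected family $Y_0\subseteq Q$ with exactly $s$ members, and put $T=\varnothing$. Otherwise let $Y_0$ be its first $s$ members and let $T$ be the rest. The large cell is $Y=Y_0\cup T$.

When all cycles have been deleted, no two different cells are adjacent. Every member of $S$ is adjacent to a large cell, and the port of every small cell is adjacent to a member of $S$.

\emph{Colouring.} Use four disjoint sets of colours.
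\begin{enumerate}[label=(\alph*)]
\item There are at most $n\le2^s$ large cells. Give each its own binary word $\beta_1\cdots\beta_s$. List its part $Y_0$ as in the first paragraph, and give the $i$th member the colour $(i,\beta_i)$, which is marked only for $i=1$. This uses $2s+2$ variables.
\item Each nonempty $T$ is an induced path, and hence a union of two packings. Root it at its first member. Its depth is less than $n$ by Lemma~\ref{lem:family}(iv). Colour all these paths irreducibly from one palette by Proposition~\ref{prop:palette} with $d=2$. This uses $O(\log^*n)$ variables.
\item Colour $S$ with $\Delta$ plain colours, using the packings of Lemma~\ref{lem:family}(i).
\item Split the ports of the small cells into two packings anchored on $S$, and give these two marked colours. List each small cell from its port, and colour its other members plainly by their positions in the list. This uses at most $s+4$ variables.
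\end{enumerate}
The total is $\Delta+3s+O(\log^*n)$.

The small cells and the families $Y_0$ are irreducibly coloured. So is a large cell with $T\ne\varnothing$. Indeed, in any factorization of its polynomial into two factors, one factor omits the colours of $Y_0$. By Lemma~\ref{lem:prop} that factor omits the colour of the root of $T$. Its restriction to the colours of $T$ is then a proper factor of the irreducible polynomial $P_T$. Hence it omits those colours too, and equals $1$. Different large cells have different polynomials, because their binary words differ.

\emph{Squarefreeness.} Suppose that $f^2$ divides $P_\cC$. The restriction of $P_\cC$ to the colours in (a) and (b) is a product of distinct irreducible polynomials. So $f$ restricts to $1$, and it omits these colours by Lemma~\ref{lem:support}. Each large cell covers a vertex that lies on no member of $S$. Every colour class of $S$ is therefore anchored on the large cells, in any order. By Lemma~\ref{lem:prop}, $f$ omits the colours in (c), and then the two port colours.

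The restriction of $f$ to the colours in (d) is a product of polynomials of small cells. Each of these involves a port colour, so the product is empty. Thus $f=1$, and Proposition~\ref{prop:sqfree} completes the proof.
\end{proof}

\begin{remark}[Spanning subdigraphs]
\label{rem:span}
All arcs outside $\cC$ share one value. Theorems~\ref{thm:star} and~\ref{thm:add} therefore hold for any digraph with a weakly connected balanced spanning subdigraph whose indegrees are at most $\Delta$. For example, a minimal generating set of a group of order $n$ has at most $\log_2n$ elements. Every connected Cayley digraph of order $n$ thus has $\ksimp\le4\log_2n+O(\log^*n)$, whatever its degree.
\end{remark}

\begin{remark}[Undirected graphs]
\label{rem:undirected}
For a connected undirected graph of maximum degree at most $\Delta$, take $\cC$ to be the two-cycles on the edges of a spanning tree. This family has all the properties in Lemma~\ref{lem:family}. Marked colours were needed only to make the polynomial of a single cycle irreducible, and a plain two-cycle has polynomial $1+2y$. Both bounds therefore hold with symmetric weights. This bounds the number of weight values needed for the simple spectrum whose genericity was established in \cite{PPP}.
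\end{remark}

\section{Benchmark examples and lower bounds}
\label{sec:lower}

A repeated weight on a directed path creates a nontrivial Jordan block \cite{AA}. Closing the path into a cycle can remove that block. However, feedback through a single vertex is a rank-one change, and it cannot remove two such blocks at the same eigenvalue. This is a special case of known results on rank-one perturbations \cite{Th}, and we prove it directly.

\begin{lemma}[Two branches]
\label{lem:branches}
Let $G$ be a positively weighted digraph with a vertex $r$ such that $G-r$ is acyclic. Let $T_1,T_2$ be disjoint directed paths in $G-r$, neither reachable from the other in $G-r$, whose vertices have indegree and outdegree one in $G$. If each $T_i$ has two vertices of weighted indegree $\lambda$, then the Laplacian $L$ is not diagonalizable.
\end{lemma}

\begin{proof}
Delete the arcs entering $r$, and let $M$ be the Laplacian of the resulting acyclic digraph. List first the vertices that cannot be reached in it from $T_1\cup T_2$, then those of $T_1$ and $T_2$, and then the rest. The matrix $M$ is block triangular with middle block $M_1\oplus M_2$. Each $M_i$ is bidiagonal with nonzero subdiagonal, so its eigenspaces are one-dimensional. It has $\lambda$ at least twice on its diagonal, and hence has a Jordan block of size at least two at $\lambda$.

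Put $N=M-\lambda I$. The number of such blocks of $M$ is $\dim(\ker N\cap\operatorname{im}N)$. This number cannot increase on passing to an invariant subspace or, by transposition, to a quotient. Hence $\dim\ker N^2\ge\dim\ker N+2$.

The matrices $L$ and $M$ differ only in row $r$, so $L-\lambda I=N+e_rv^{\mathsf T}$ for some vector $v$. Let
\[
U=\{x\in\ker N^2:\ v^{\mathsf T}x=v^{\mathsf T}Nx=0\}.
\]
If $v^{\mathsf T}$ vanishes on $\ker N$, the second condition is automatic and $\dim U>\dim\ker N$. Otherwise $\dim U\ge\dim\ker N>\dim(U\cap\ker N)$. In both cases some $x\in U$ has $Nx\ne0$. Then $(L-\lambda I)x=Nx\ne0$, while $(L-\lambda I)^2x=0$.
\end{proof}

\subsection{Directed flowers}

\begin{theorem}[Degree lower bound]
\label{thm:flower}
For all $\Delta\ge2$ and $n>\Delta^2$ there is a weakly connected balanced digraph $G$ on $n$ vertices, of maximum indegree $\Delta$, such that
\begin{equation}
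\boxed{\kdiag(G)=\ksimp(G)=\Delta.}
\end{equation}
\end{theorem}

\begin{proof}
Take $\Delta$ directed cycles, called petals, that meet only in a common vertex $r$. Give each petal at least $\Delta$ other vertices, with $n$ vertices in total. Suppose that fewer than $\Delta$ values are used. On each petal, some value occurs twice among the arcs that do not enter $r$. There are more petals than values, so two petals repeat the same value. Lemma~\ref{lem:branches} shows that the Laplacian is defective.

Conversely, give each petal its own plain colour. A petal of length $g$ has the squarefree polynomial $(1+y)^g-y^g$. By Lemma~\ref{lem:support}, a repeated factor of the full polynomial omits every colour and equals $1$. No arcs remain to be restored, so the proof of Proposition~\ref{prop:sqfree} gives $\ksimp(G)\le\Delta$.
\end{proof}

\subsection{Strong connectivity without balance}

\begin{example}
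\label{ex:unbalanced}
Let $m\ge2$ be a power of two. Take a complete binary out-tree with root $r$ and a complete binary in-tree, each with $m$ leaves. Join the $i$th leaf of the first tree to the $i$th leaf of the second by a directed path with $m$ new internal vertices. Finally, add an arc from the root of the in-tree to $r$.

This digraph is strongly connected, and its indegrees and outdegrees are at most two. It has $n=m^2+4m-2$ vertices and $h(G)\le2m+O(\log m)$. With fewer than $m$ values, two of the $m$ paths repeat the same value on arcs entering their internal vertices. Lemma~\ref{lem:branches} gives $\kdiag(G)\ge m$. Thus $\kdiag(G)$ is at least of order $\sqrt n$ and of order $h(G)$, and both upper bounds fail without balance.
\end{example}

\section{Consequences for master-stability analysis}

Consider identical systems coupled by $\dot x_i=F(x_i)-\sigma\sum_jL_{ij}(w)H(x_j)$, with a synchronous solution $s(t)$. For the weightings of Theorems~\ref{thm:star} and~\ref{thm:add}, the variational equation splits into the $n$ equations
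\[
\dot\eta_i=\bigl[DF(s)-\sigma\lambda_iDH(s)\bigr]\eta_i .
\]

The constructions fix only a partition of the arcs into weight classes. The discriminant is a nonzero polynomial in the class values, so almost every choice of these values gives simple spectrum. In particular, they can all be taken arbitrarily close to $1$. Suppose that the scaled nonzero eigenvalues of the uniform Laplacian lie in the interior of the MSF stability region. By continuity, the same then holds for a diagonalizing weighting with the stated number of values. We make no claim about the size of the eigenvalue gaps or the conditioning of the eigenvector basis.

\section{What is proved and what remains open}

For $\Delta\ge2$, let $K(n,\Delta)$ be the maximum of $\kdiag(G)$ over weakly connected balanced digraphs with $n$ vertices and indegrees at most $\Delta$. For $n>\Delta^2$, Theorems~\ref{thm:star}, \ref{thm:add}, and~\ref{thm:flower} show that:
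\begin{enumerate}[label=(\roman*)]
\item $\Delta\le K(n,\Delta)\le12\Delta(\log^*_\Delta n+4)$;
\item in particular, $K(n,\Delta)=\Theta(\Delta)$ when $\Delta$ is at least a fixed iterate of the logarithm of $n$;
\item $K(n,\Delta)\le\Delta+3\log_2n+O(\log^*n)$;
\item in particular, $K(n,\Delta)=(1+o(1))\Delta$ when $\Delta/\log n\to\infty$.
\end{enumerate}
The same statements hold for $\ksimp$.

For fixed $\Delta$ the two sides of (i) do not match, and the following question is left open:
\[
\boxed{\text{Is }\kdiag(G)=O(\Delta)\text{ for all weakly connected balanced digraphs?}}
\]
Our examples do not rule out the stronger bound $\Delta+O(1)$. They are also far from regular, so regular digraphs of large degree may need many fewer than $\Delta$ values.

\section{Conclusion}

On an outward tree, every step of a longest path costs one more weight value. In a connected balanced network, each additional $O(\Delta)$ values allow the longest path to grow exponentially. The cost that cannot be avoided comes from many long cycles meeting at one vertex. For $n>\Delta^2$, this obstruction accounts for the worst case up to a factor $O(\log^*n)$, and also up to an additive term $O(\log n)$.

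\end{document}
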